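\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\hT}{\widehat{\Theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf How Warm Must a Warm Start Be\\ in Clustered System Identification?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clustered system identification, each system receives a rough model of every cluster and uses its own trajectories to decide where it belongs. Existing analysis asks that each rough model be within half the cluster separation $\Delta$ of the truth, in spectral norm. We determine what such a warm start is worth. The critical radius is $\Delta/4$. Below it, a rule based on singular value thresholding finds the right cluster from a number of rollouts that does not depend on the dimension, for arbitrary and possibly unstable dynamics. From $\Delta/4$ onward, every rule needs, in the worst case, as much data as it takes to identify the system alone. We compute the high-dimensional minimax misclassification probability as an explicit function of the radius and show that our rule attains it. This probability depends on the number of rollouts and not on their length. Even for stable systems with bounded covariances, long rollouts can fail to replace restarts until their length is almost linear in the dimension.
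\end{abstract}

\section{Introduction}

The amount of data needed to identify a linear system grows linearly with its dimension \citep{simchowitz,dean,tu}. A system with little data can make up the shortfall by collaborating with others, at the price of a bias when their dynamics differ \citep{wang}. Clustering removes this bias, provided that each system can find out which of the others share its dynamics. That question should take much less data to answer than identification itself.

\citet{toso} introduced clustered system identification, building on the clustered federated learning method of \citet{ghosh}. A server broadcasts one model per cluster, each system joins the model with the smallest mean square error (MSE) on its own data, and the models are updated. Their analysis starts from a \emph{warm start}: the true models are $\Delta$ apart in spectral norm, and each initial model is within $r<\Delta/2$ of its target. One half is the familiar radius for clustering points in Euclidean space \citep{luzhou}.

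For matrices, however, a small spectral error can be spread over all $n_x$ state directions, while two clusters may differ in only one. The error can then conceal the direction that matters. This leads to our question: \emph{given a warm start of spectral radius $r$, how well can a system determine its cluster, using any rule at all?}

Related work does not answer it. Several methods do without a warm start, at other costs. Those of \citet{chenpoor} and \citet{bakshi} pool data across systems under mixing or non-degeneracy conditions, and the guarantees of \citet{rui} and \citet{ali} require an amount of data per system that grows with the dimension. Closer to our question is the selection of a model from a finite list. \citet{ci24,ci26} give finite-sample bounds when the list contains the true system and when it does not. \citet{sj24,sj26} compare candidate models along precomputed directions in which they differ most. To our knowledge, neither the critical radius nor the minimax error at a given radius was known. We find both.

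\begin{theorem}[main result, informal]
In high dimension, the smallest worst-case misclassification probability that a system can achieve from its own rollouts and a warm start of radius $r>0$ is
\[
\text{misclass.\ probability}\;\approx\;\Phi\Big(-\gamma\times\frac{\sqrt{\#\,\text{rollouts}}}{\text{noise level}}\Big),
\]
where $\Phi$ is the standard normal distribution function and
\begin{equation}\label{eq:gamma}
\gamma=\gamma(r,\Delta)\triangleq
\begin{cases}
\Delta/2-r, & 0\le r\le \Delta/6,\\
\sqrt{2(\Delta-2r)(\Delta-4r)}-(\Delta-4r), & \Delta/6\le r\le \Delta/4,\\
0, & \Delta/4\le r<\Delta/2.
\end{cases}
\end{equation}
\end{theorem}

The formula has three regimes. Up to $\Delta/6$, the margin $\gamma$ is the one that the triangle inequality suggests. It then falls faster, and vanishes like a square root at $\Delta/4$. Beyond that point, no rule does appreciably better than a coin toss until the number of observed transitions is proportional to the dimension. The length of the rollouts does not appear.

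\emph{Contributions}: We give a one-round algorithm whose misclassification probability is free of the dimension and of the state covariances for every $r<\Delta/4$ (Theorem~\ref{thm:upper}). With logarithmically many rollouts per system, it returns the same estimates as if the clusters were known (Corollary~\ref{cor:est}). We prove that the margin \eqref{eq:gamma} is optimal, including its constant (Theorem~\ref{thm:lower}), and that the data requirement becomes linear in $n_x$ at $r=\Delta/4$ (Theorem~\ref{thm:quarter}). We also show that rollout length cannot replace restarts, even for stable systems with bounded covariances (Theorem~\ref{thm:length}). By comparison, the MSE rule can fail with unlimited data once $r>\Delta/(1+\sqrt{n_x})$ (Proposition~\ref{prop:mse}). In particular, Lemma~1 of \citet{toso} does not hold as stated, and our results supply an optimal replacement.

\subsection{Notation}

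We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, $\|\cdot\|_F$ for the Frobenius norm, and $\langle G,H\rangle=\tr(G^\top H)$. Also $a_+=\max\{a,0\}$. If $H=\sum_h\lambda_h u_hv_h^\top$ is a singular value decomposition, then
\[
\mathcal S_r(H)\triangleq\sum_h(\lambda_h-r)_+\,u_hv_h^\top
\]
is its soft thresholding at level $r$ \citep{cai}. Total variation, Kullback--Leibler and chi-square divergences are denoted by TV, KL and $\chi^2$.

\section{Problem Formulation and Algorithm}

We use the model of \citet{toso}. There are $M$ systems, partitioned into unknown clusters $\mathcal C_1,\dots,\mathcal C_K$. System $i\in\mathcal C_j$ records $N_i$ rollouts of
\[
x^{(i)}_{l,t+1}=A_jx^{(i)}_{l,t}+B_ju^{(i)}_{l,t}+w^{(i)}_{l,t}=\Theta_jz^{(i)}_{l,t}+w^{(i)}_{l,t},\qquad l\in[N_i],\quad 0\le t<T.
\]
Here $\Theta_j=[A_j\ B_j]$, and $z\in\R^{n_x+n_u}$ stacks the state and the input. Initial states, inputs and noises are independent centered Gaussian vectors with covariances $\sigma_{x,i}^2I$, $\sigma_{u,i}^2I$ and $\sigma_{w,i}^2I$. Let $\Sigma^{(i)}_t$ be the covariance of $z^{(i)}_{l,t}$. Each system knows its own excitation $\Sigma^{(i)}_0=\diag(\sigma_{x,i}^2I,\sigma_{u,i}^2I)$. The batch matrices $X^{(i)}$ and $Z^{(i)}$ have columns $x^{(i)}_{l,t+1}$ and $z^{(i)}_{l,t}$. We assume nothing about stability.

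\begin{assume}\label{as:warm}
For all $j\ne k$, $\|\Theta_j-\Theta_k\|\ge\Delta$. The server holds fixed models $\hT_1,\dots,\hT_K$ with $\|\hT_j-\Theta_j\|\le r<\Delta/2$.
\end{assume}

This is the initialization assumption of \citet{toso}, who write the radius as $(\frac12-\alpha^{(0)})\Delta_{\min}$.

\begin{definition}
Set $\Delta_2\triangleq\Delta-2r$ and $\Delta_4\triangleq\Delta-4r$. The noise level and the excitation imbalance of system $i$ are
\[
\nu_i\triangleq\frac{\sigma_{w,i}}{\min\{\sigma_{x,i},\sigma_{u,i}\}},\qquad
\kappa_i\triangleq\frac{\max\{\sigma_{x,i},\sigma_{u,i}\}}{\min\{\sigma_{x,i},\sigma_{u,i}\}}.
\]
\end{definition}

A \emph{local rule} is any, possibly randomized, map from the broadcast models and one system's rollouts to a cluster index. It may depend on $r$, $\Delta$ and the variances. The MSE rule $\arg\min_j\|X^{(i)}-\hT_jZ^{(i)}\|_F^2$ is an example.

\begin{problem}\label{pb}
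Let $K=2$, and consider one system with $N$ rollouts of length $T$, equal excitations $\sigma_x=\sigma_u$, and noise level $\nu$. Determine
\[
\Err(r,\Delta)\triangleq\inf_{\hat\jmath}\ \sup\ \max_{j\in\{1,2\}}\PP_{\Theta_j}\{\hat\jmath\ne j\},
\]
where the infimum is over local rules and the supremum is over all $(\Theta_1,\Theta_2,\hT_1,\hT_2)$ that satisfy Assumption~\ref{as:warm}.
\end{problem}

Algorithm~\ref{alg} uses a local rule that we will show to be asymptotically optimal for this problem.

\begin{algorithm}
\caption{\texttt{Thresholded Clustered System Identification}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} models $\hT_1,\dots,\hT_K$ and radius $r$.
\State For $j\neq k$, broadcast $\bar\Theta_{jk}=\frac12(\hT_j+\hT_k)$ and $V_{jk}=\mathcal S_r\big(\frac12(\hT_j-\hT_k)\big)$.
\State \textbf{Cluster estimation:} each system $i$ computes, for $j\ne k$,
\Statex \qquad $S^{(i)}_{jk}=\sum_{l=1}^{N_i}\big(x^{(i)}_{l,1}-\bar\Theta_{jk}z^{(i)}_{l,0}\big)^\top V_{jk}\big(\Sigma_0^{(i)}\big)^{-1}z^{(i)}_{l,0}$.
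\State System $i$ joins $\widehat{\mathcal C}_j$ if $S^{(i)}_{jk}>0$ for all $k\ne j$, and joins $\widehat{\mathcal C}_1$ if there is no such $j$.
\State \textbf{Model estimation:} return $\hT_j^+=\big(\sum_{i\in\widehat{\mathcal C}_j}X^{(i)}Z^{(i)\top}\big)\big(\sum_{i\in\widehat{\mathcal C}_j}Z^{(i)}Z^{(i)\top}\big)^{\dagger}$ for $j\in[K]$.
\end{algorithmic}
\end{algorithm}

Line 2 discards every direction in which the difference between two models could be due to their errors alone. Line 3 correlates the residual of the midpoint model with what remains. Since $S^{(i)}_{kj}=-S^{(i)}_{jk}$, at most one index qualifies in line 4.

\begin{remark}
Cluster estimation uses only the first transition of each rollout, where the covariance of the regressor is known. Theorems~\ref{thm:lower} and~\ref{thm:length} explain why the later transitions cannot be relied on for this purpose. Model estimation uses all the data.
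\end{remark}

\section{Theoretical Guarantees}

\subsection{Misclassification and Estimation Error}

Assumption~\ref{as:warm} tells a system with dynamics $\Theta=\Theta_j$ two things about each $k\ne j$:
\begin{equation}\label{eq:promise}
\|\Theta-\hT_j\|\le r,\qquad \|\Theta-\hT_k\|\ge\Delta-r .
\end{equation}
Affine tests are a classical way to separate convex hypotheses \citep{gjn}. The second condition in \eqref{eq:promise} is not convex, but the next lemma turns it into a linear margin.

\begin{lemma}\label{lem:margin}
Let $r<\Delta/4$ and let $\Theta$ satisfy \eqref{eq:promise}. Then $V_{jk}\ne0$. Moreover, with $V=V_{jk}/\|V_{jk}\|_F$, $D=\Theta-\bar\Theta_{jk}$ and $\mu=\langle V,D\rangle$,
\[
\mu\ge\gamma(r,\Delta)\qquad\text{and}\qquad\|D^\top V\|_F^2\le\mu(\mu+2r).
\]
\end{lemma}

The proof is in Appendix~\ref{app:margin}. The two inequalities control the mean and the fluctuations of $S^{(i)}_{jk}$, and lead to the following bounds, proved in Appendix~\ref{app:upper}.

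\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:warm} holds with $r<\Delta/4$. For all $i\in\mathcal C_j$ and $k\ne j$,
\begin{equation}\label{eq:chernoff}
\PP\big\{S^{(i)}_{jk}\le0\big\}\le\exp\Big(-\frac{N_i\gamma^2}{2\nu_i^2+18\kappa_i^2\gamma\Delta}\Big).
\end{equation}
If $\sigma_{x,i}=\sigma_{u,i}$, then also
\begin{equation}\label{eq:normal}
\PP\big\{S^{(i)}_{jk}\le0\big\}\le\Phi\Big(-\frac{\gamma\sqrt{N_i}}{\nu_i}\Big)+5\Big(\frac{\Delta}{\gamma N_i}\Big)^{1/3}.
\end{equation}
\end{theorem}

Neither bound involves the dimensions, the norms of the $\Theta_j$, or the largest separation between clusters. For instance, $r=\Delta/5$ gives $\gamma>0.28\Delta$.

\begin{corollary}\label{cor:est}
In the setting of Theorem~\ref{thm:upper}, let $\delta\in(0,1)$ and suppose that
\[
N_i\ge\Big(\frac{2\nu_i^2}{\gamma^2}+\frac{18\kappa_i^2\Delta}{\gamma}\Big)\log\frac{MK}{\delta}\qquad\text{for all }i.
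\]
With probability at least $1-\delta$, Algorithm~\ref{alg} recovers every cluster exactly. Suppose in addition that systems in the same cluster have the same variances, and that each cluster holds at least $8(n_x+n_u)+16\log(2KT/\delta)$ rollouts in total. Then, with probability at least $1-3\delta$, for all $j$ and $i\in\mathcal C_j$,
\begin{equation}\label{eq:ls}
\|\hT_j^+-\Theta_j\|\le C\sigma_{w,i}\sqrt{\frac{n_x+n_u+\log(K/\delta)}{\big(\sum_{i'\in\mathcal C_j}N_{i'}\big)\,\lambda_{\min}\big(\sum_{t<T}\Sigma^{(i)}_t\big)}},
\end{equation}
where $C$ is a universal constant.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The dimension is paid for once per cluster, whereas Theorem~2 of \citet{toso} asks for $N_i\ge8(n_x+n_u)$ from every system. The eigenvalue in \eqref{eq:ls} grows at least linearly in $T$, so the estimation error decreases with the total number of transitions in the cluster.

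\subsection{The Minimax Error and the Critical Radius}

We next show that no local rule has a larger margin.

\begin{theorem}\label{thm:lower}
Let $0<r<\Delta/2$ and $n_x\ge12NT$, and put $\omega=\Delta/\nu$. Then
\[
\Err(r,\Delta)\ge\Phi\Big(-\frac{\gamma\sqrt N}{\nu}\Big)-\frac{4N\omega(1+\omega)}{\sqrt{n_x}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with \eqref{eq:normal}, it solves Problem~\ref{pb} in high dimension. For $0<r<\Delta/4$ and $n_x\ge12NT$,
\[
-\frac{4N\omega(1+\omega)}{\sqrt{n_x}}\;\le\;\Err(r,\Delta)-\Phi\Big(-\frac{\gamma\sqrt N}{\nu}\Big)\;\le\;5\Big(\frac{\Delta}{\gamma N}\Big)^{1/3}.
\]
Small error probabilities are covered by \eqref{eq:chernoff}. If $n_x\to\infty$ and then $N\to\infty$, the optimal error exponent per rollout lies between $\gamma^2/(2\nu^2+18\gamma\Delta)$ and $\gamma^2/(2\nu^2)$. These agree to leading order when the noise is large. They also agree at every noise level as $r\uparrow\Delta/4$, where both are asymptotic to $\Delta(\Delta-4r)/(2\nu^2)$.

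For $r\ge\Delta/4$, we can say how much data is needed to escape the error $1/2$.

\begin{theorem}\label{thm:quarter}
Let $\sigma_x=\sigma_u=\sigma_w$, $\Delta\le1$, $\Delta/4\le r<\Delta/2$ and $n_x\ge4$. For all $N$ and $T$,
\[
\Err(r,\Delta)\ge\frac12-4(\Delta-2r)\sqrt{\frac{NT}{n_x}} .
\]
This holds even if the systems are restricted to $B_j=0$, $A_j^2=0$ and $\|A_j\|\le1/2$.
\end{theorem}

The proof is in Appendix~\ref{app:quarter}. A system thus needs $NT\gtrsim n_x/\Delta_2^2$ transitions. This order is sharp when $n_u\lesssim n_x$ and the system has enough rollouts for \eqref{eq:ls} to apply to its data alone. Indeed, its own least-squares estimate is then within $\Delta_2/2$ of the truth, and the nearest broadcast model is the right one.

\subsection{Rollout Length Cannot Replace Restarts}

For $T\ge2$, the proof of Theorem~\ref{thm:lower} uses stable systems whose states become very large. One might hope that, with bounded covariances and short memory, a long rollout would be as useful as many short ones. This is false, however small the ratio $r/\Delta$.

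\begin{theorem}\label{thm:length}
Let $\sigma_x=\sigma_u=\sigma_w$, $\theta\in(0,1/4)$, $\eta\in(0,1)$ and $d=\lceil1/\eta\rceil$. There is $\Delta_0(\theta,\eta)$ such that every $\Delta\ge\Delta_0$ admits a constant $c=c(\theta,\eta,\Delta)>0$ with the following property. For every $N$ and all sufficiently large $n_x$,
\[
\Err(\theta\Delta,\Delta)\ge c^N\qquad\text{for all }T\le n_x^{1-\eta}.
\]
This holds even if the systems are restricted to $B_j=0$, $A_j^{d+2}=0$ and $\|A_j\|\le\Delta$.
\end{theorem}

These systems forget their state in $d+2$ steps, and $\|\Sigma_t\|$ is bounded uniformly in $t$ and $n_x$. Still, reaching error $\delta$ takes order $\log(1/\delta)$ rollouts of length $n_x^{1-\eta}$. By Theorem~\ref{thm:upper}, the same order of rollouts of length one is enough.

The proof, in Appendix~\ref{app:length}, borrows the idea of moment matching from \citet{kong}, who obtain nearly linear lower bounds for estimating the noise level of a regression with unknown covariance. In our setting the covariance cannot be chosen freely, because it is generated by known isotropic noise and by upstream states that are themselves observed. We therefore match moments along a layered network, and then analyze the posterior law of its hidden coordinates.

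\section{Worked Examples}

Our first example shows why the MSE rule has to be replaced.

\begin{prop}\label{prop:mse}
Let $n_x\ge2$ and $\Delta/(1+\sqrt{n_x})<r<\Delta/2$. There is an instance satisfying Assumption~\ref{as:warm} in which, for every $T$, the MSE rule misclassifies each system $i\in\mathcal C_1$ with probability tending to one as $N_i\to\infty$.
\end{prop}

\begin{proof}
Take all input matrices to be zero, and let $A_1=0$, $\widehat A_1=rI$, $A_2=\Delta e_1e_1^\top$ and $\widehat A_2=(\Delta-r)e_1e_1^\top$. For $i\in\mathcal C_1$, the states are isotropic. The expected cost per rollout of model 1 exceeds that of model 2 by
\[
\big(\sigma_{x,i}^2+(T-1)\sigma_{w,i}^2\big)\big(n_xr^2-(\Delta-r)^2\big)>0 .
\]
The law of large numbers completes the proof.
\end{proof}

The bound in Lemma~1 of \citet{toso} tends to zero on this instance. Its proof replaces a quadratic form $u^\top\tilde\Sigma u$ by $\|\tilde\Sigma\|\|u\|^2$ at a point where a lower bound on the form is needed.

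The second example explains the number $1/4$. Let $\widehat A_{1,2}=\pm\frac\Delta4I$ and $A_{1,2}=\pm\frac\Delta2vv^\top$. Assumption~\ref{as:warm} holds with $r=\Delta/4$ for \emph{every} unit vector $v$. The warm start therefore says nothing about the one direction in which the clusters differ.

Finally, consider testing along only a top singular pair of $\hT_1-\hT_2$, in the spirit of \citet{sj24}. For $r<\Delta/4$ this guarantees a margin of $\Delta_4/2$. It guarantees no more, as shown by $\widehat A_{1,2}=\pm(r+\frac{\Delta_4}{2})I$ and $A_{1,2}=\pm(\frac{\Delta_4}{2}I+2rvv^\top)$ with $v$ orthogonal to the chosen direction. The table evaluates the two margins. When the noise is large, the number of rollouts needed scales as the inverse square of the margin.
\begin{center}
\begin{tabular}{l|cccccc}
$r/\Delta$ & $0$ & $0.1$ & $1/6$ & $0.2$ & $0.24$ & $0.249$\\\hline
top singular pair, $\Delta_4/(2\Delta)$ & $0.5$ & $0.3$ & $0.167$ & $0.1$ & $0.02$ & $0.002$\\
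Algorithm~\ref{alg}, $\gamma/\Delta$ & $0.5$ & $0.4$ & $0.333$ & $0.290$ & $0.164$ & $0.059$
\end{tabular}
\end{center}

\section{Conclusions and Future Work}

A warm start in spectral norm guarantees dimension-free cluster estimation exactly when its radius is below a quarter of the separation. In that range, thresholding the difference of the models is asymptotically minimax, and one round of communication yields the estimates that known clusters would give. Our lower bounds concern local rules. They do not limit procedures that pool the data of many systems before assigning any of them, and the value of a warm start to such procedures remains open. Two other open questions are the exact error exponent at low noise, and whether Theorem~\ref{thm:length} extends to small $\Delta$.

\section{Appendix}

We use the following standard facts.
\begin{itemize}
\item[(F1)] With probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times n$ standard Gaussian matrix, $m\ge n$, are within $\sqrt n+t$ of $\sqrt m$ \citep{ds}.
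\item[(F2)] The Bayes error for two equally likely hypotheses is $\frac12(1-\mathrm{TV})$, and is at least $\frac14e^{-\mathrm{KL}}$. Also $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, $\mathrm{KL}\le\log(1+\chi^2)$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ \citep[see][Chapter~2]{tsybakov}.
\item[(F3)] Let $\rho$ be the inner product of two independent uniform unit vectors in $\R^m$. It is symmetric, and its even moments are at most those of $\mathcal N(0,1/m)$. Hence $\E e^{t\rho}\le e^{t^2/(2m)}$, and $\E e^{t\rho^2}\le(1-2t/m)^{-1/2}$ for $0\le t<m/2$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:margin}}\label{app:margin}

Let $H=\frac12(\hT_j-\hT_k)=\sum_h\lambda_hu_hv_h^\top$ and $E=D-H$. Then \eqref{eq:promise} reads $\|E\|\le r$ and $\|2H+E\|\ge\Delta-r$. Write $a_h=(\lambda_h-r)_+$ and $f=\|V_{jk}\|_F=(\sum_ha_h^2)^{1/2}$.

For a matrix $G$, let $\widetilde G=\left[\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right]$, so that $\lambda_{\max}(\widetilde G)=\|\widetilde G\|=\|G\|$. The positive eigenvalues of $\widetilde H$ are the positive $\lambda_h$, with eigenvectors $\psi_h=(u_h,v_h)/\sqrt2$. Define
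\[
\Omega=\sum_ha_h\psi_h\psi_h^\top,\qquad P=rI+\widetilde E .
\]
Then $\widetilde H\preceq rI+\Omega$ and $0\preceq P\preceq2rI$. Since $\psi_h^\top P\psi_h=r+u_h^\top Ev_h$,
\begin{equation}\label{eq:inner}
\langle V_{jk},D\rangle=\sum_ha_h(\lambda_h+u_h^\top Ev_h)=f^2+\tr(\Omega P).
\end{equation}

We bound the trace by the Birman--Schwinger argument \citep[see][]{simon}. From $2\widetilde H+\widetilde E\preceq rI+2\Omega+P$ we get $\lambda_{\max}(2\Omega+P)\ge\Delta_2$. Since $\Delta_2I-P\succeq\Delta_4I\succ0$, this means that $(\Delta_2I-P)^{-1/2}\,2\Omega\,(\Delta_2I-P)^{-1/2}$ has an eigenvalue at least one. The same is then true of $2\Omega^{1/2}(\Delta_2I-P)^{-1}\Omega^{1/2}$, and in particular $\Omega\ne0$. Comparing eigenvalues gives $\Delta_2(\Delta_2I-P)^{-1}\preceq I+P/\Delta_4$. Therefore
\[
\frac{\Delta_2}2\le\|\Omega\|+\frac{\tr(\Omega P)}{\Delta_4}\le f+\frac{\tr(\Omega P)}{\Delta_4}.
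\]
We also have $\tr(\Omega P)\ge0$. Dividing \eqref{eq:inner} by $f$,
\[
\mu\ge f+\Delta_4\Big(\frac{\Delta_2}{2f}-1\Big)_+ .
\]
The right side is minimized over $f>0$ at
\begin{equation}\label{eq:fstar}
f_\star=\min\big\{\Delta_2/2,\ \sqrt{\Delta_2\Delta_4/2}\big\}.
\end{equation}
The first entry attains this minimum exactly when $r\le\Delta/6$. Substituting $f_\star$ gives \eqref{eq:gamma}, so $\mu\ge\gamma$.

For the second claim, fix $h$ with $a_h>0$ and let $d_h=u_h^\top Dv_h\ge a_h$. Expanding $\|D^\top u_h-\lambda_hv_h\|^2\le r^2$ with $\lambda_h=r+a_h$ gives
\[
\|D^\top u_h\|^2\le2rd_h+2a_hd_h-a_h^2-2ra_h\le2rd_h+d_h^2 .
\]
The weights $b_h=a_h/f$ lie in $[0,1]$ and satisfy $\sum_hb_hd_h=\mu$. Hence $\|D^\top V\|_F^2=\sum_hb_h^2\|D^\top u_h\|^2\le2r\mu+\mu^2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We drop the index $i$, keep the notation of Lemma~\ref{lem:margin}, and set $b^2=\mu(\mu+2r)$. Write $z_{l,0}=\Sigma_0^{1/2}g_l$ and $w_{l,0}=\sigma_wg_l'$, with $g_l,g_l'$ independent standard Gaussian vectors. Up to a positive factor,
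\[
S_{jk}=\sum_{l=1}^N\big(g_l^\top Rg_l+g_l'^\top Ug_l\big),\qquad R=\Sigma_0^{1/2}D^\top V\Sigma_0^{-1/2},\quad U=\sigma_wV\Sigma_0^{-1/2}.
\]
Here $\tr R=\mu$, $\|R\|_F\le\kappa b$ and $\|U\|_F\le\nu$.

Let $t=\mu/(\nu^2+9\kappa^2b^2)$ and $Q=t(R+R^\top)-t^2U^\top U$. Since $t\nu^2\le\mu\le b$, we have $\|Q\|_F\le3t\kappa b\le1/3$. Integrating over $g_l'$ and then over $g_l$ gives $\E e^{-tS_{jk}}=\det(I+Q)^{-N/2}$. As $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
\[
\log\det(I+Q)\ge2t\mu-t^2\nu^2-9t^2\kappa^2b^2=\frac{\mu^2}{\nu^2+9\kappa^2\mu(\mu+2r)} .
\]
The last expression increases with $\mu$. We have $\mu\ge\gamma$, and $\gamma+2r\le\Delta$ because $\gamma\le\Delta_2/2$. Markov's inequality now gives \eqref{eq:chernoff}.

For \eqref{eq:normal}, let $\kappa=1$ and $\xi=(\Delta/(\gamma N))^{1/3}$. We may assume $\xi\le1/5$. The variance of $g_l^\top Rg_l$ is at most $2b^2\le2\mu^2\Delta/\gamma$. The variable $\|Ug_l\|^2$ has mean $\nu^2$ and variance at most $2\nu^4$. By Chebyshev's inequality, with probability at least $1-4\xi$,
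\[
\sum_lg_l^\top Rg_l\ge(1-\xi)N\gamma,\qquad\sum_l\|Ug_l\|^2\le(1+\xi)N\nu^2 .
\]
Given the $g_l$, the statistic is Gaussian, with these two sums as its mean and variance. On the event above, its conditional probability of being nonpositive is at most $\Phi(-(1-2\xi)x)$, where $x=\gamma\sqrt N/\nu$. This exceeds $\Phi(-x)$ by at most $2\xi x\,\Phi'(x/2)\le\xi$. \qed

\subsection{Proof of Corollary~\ref{cor:est}}\label{app:cor}

Exact recovery follows from \eqref{eq:chernoff} and a union bound over $i$ and $k$. On that event, $\hT_j^+$ is the least-squares estimate computed from the true cluster $\mathcal C_j$. It suffices to bound the error of the latter, and no independence between the two steps is needed.

Let $Z$ and $W$ collect the regressors and noises of $\mathcal C_j$. Put $G=ZZ^\top$ and $\bar G=\frac14\E G$. At each fixed time, the regressors are i.i.d.\ across rollouts. By (F1) and a union bound over times and clusters, $\bar G\preceq G\preceq9\bar G$ for all clusters with probability at least $1-\delta$.

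Order the transitions rollout by rollout, so that each noise is independent of the current regressor and of the past. For a fixed unit vector $a$, Theorem~1 of \citet{ay} states that, with probability at least $1-\delta'$,
\[
\|a^\top WZ^\top(G+\bar G)^{-1/2}\|^2\le\sigma_w^2\Big(\log\frac{\det(G+\bar G)}{\det\bar G}+2\log\frac1{\delta'}\Big).
\]
Apply this on a $1/2$-net of the unit sphere of size at most $5^{n_x}$, with $\delta'=5^{-n_x}\delta/K$. Since $G+\bar G\preceq2G$ and $G+\bar G\preceq10\bar G$, we obtain $\|WZ^\top G^{-1/2}\|^2\le C'\sigma_w^2(n_x+n_u+\log(K/\delta))$ for a universal $C'$. The least-squares error is $WZ^\top G^{-1}$, so $G\succeq\bar G$ gives \eqref{eq:ls}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Condition \eqref{eq:promise} captures everything that Assumption~\ref{as:warm} says about one of two clusters. Indeed, suppose that $\Theta$ satisfies \eqref{eq:promise}, and let $(u,v)$ be a top singular pair of $\Theta-\hT_k$. Then $\Theta_j=\Theta$ and $\Theta_k=\hT_k-ruv^\top$ satisfy the assumption. We may thus fix two models, label them by a uniform sign $\epsilon=\pm1$, and bound $\Err$ below by the Bayes error for $\epsilon$ under any prior that respects \eqref{eq:promise}.

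In all three lower bounds, the input matrices are zero and we rescale so that $\sigma_w=1$. Coordinates left over by a construction have zero dynamics and carry no information.

\paragraph{Step 1: equality in Lemma~\ref{lem:margin}.}
Fix $0<r'<\min\{r,\Delta/4\}$. In this proof, $\Delta_2$, $\Delta_4$, the number $f_\star$ of \eqref{eq:fstar}, and $\gamma'=\gamma(r',\Delta)$ are all computed from $r'$. Let $p=\Delta_4(\Delta_2/(2f_\star)-1)$, so that $f_\star+p=\gamma'$. Since $\Delta_4/2\le f_\star\le\Delta_2/2$, we have $0\le p\le2r'$.

Put $m=\lfloor n_x/4\rfloor-1$, which satisfies $m\ge2NT$ and $m\ge n_x/8$. For a unit vector $v\in\R^m$, let $\psi=(a,\sqrt{1-a^2}\,v)\in\R^{m+1}$ with $a=\sqrt{p/(2r')}$. Define
\[
P=2r'\psi\psi^\top,\qquad H=r'I+f_\star e_1e_1^\top,\qquad D=f_\star e_1e_1^\top+P=\begin{bmatrix}\gamma'&\beta v^\top\\ \beta v&\beta'vv^\top\end{bmatrix},
\]
where the scalars $\beta,\beta'$ satisfy $\beta^2+\beta'^2\le4r'^2\le\Delta^2$. Note that $H$ does not depend on $v$.

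We have $\|D-H\|=\|P-r'I\|=r'$. Next, $\Delta_2(\Delta_2I-P)^{-1}=I+P/\Delta_4$, so the vector $x=(\Delta_2I-P)^{-1}e_1$ satisfies $2f_\star e_1^\top x=1$. It follows that $(2f_\star e_1e_1^\top+P)x=\Delta_2x$. Hence $\|D+H\|\ge r'+\Delta_2=\Delta-r'$.

\paragraph{Step 2: removing the later transitions.}
Take four state blocks $y,o,g,q\in\R^{m+1}$, each with its own noise, which we denote generically by $w$:
\[
y_{t+1}=w,\qquad g_{t+1}=w,\qquad q_{t+1}=Lg_t+w,\qquad o_{t+1}=\epsilon Dy_t+\tau Gq_t+w .
\]
Under the prior, $v$ is uniform and $G$ is an independent standard Gaussian matrix. The broadcast model with label $\pm1$ has the same form, with $\pm H$ in place of $\epsilon D$ and $0$ in place of $\tau G$. By Step 1, \eqref{eq:promise} holds whenever $\tau\|G\|\le r-r'$. The prior probability of this event tends to one as $\tau\to0$.

We change the law of the data twice. First, delete the term $\tau Gq_0$ from each first transition. The TV cost tends to zero with $\tau$, uniformly in $L$.

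Second, if $T\ge2$, let $Q$ be the matrix whose $N(T-1)\le m$ columns are the vectors $q_t$, $1\le t<T$, from all rollouts. With $G$ integrated out, the rows of the matrix of later outputs $o_{t+1}$ carry independent Gaussian noise with covariance $I+\tau^2Q^\top Q$. As $L\to\infty$, we have $\lambda_{\min}(Q^\top Q)\to\infty$ in probability, while the law of the signals $\epsilon Dy_t$ is fixed. Deleting these signals therefore has vanishing TV cost.

Let $L\to\infty$ and then $\tau\to0$. We conclude that $\Err(r,\Delta)$ is at least the Bayes error for $\epsilon$ from the $N$ pairs $(y_0,\ \epsilon Dy_0+w)$, where $y_0\sim\mathcal N(0,\nu^{-2}I)$.

\paragraph{Step 3: hiding the direction $v$.}
Split the matrix of these $N$ regressors into its first row $y^\top$ and the remaining rows $Y\in\R^{m\times N}$. The responses split accordingly into
\[
o=\epsilon(\gamma'y+\beta Y^\top v)+w,\qquad O=\epsilon vc^\top+W,\qquad\text{where }c=\beta y+\beta'Y^\top v .
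\]
Let $v_\parallel$ be the projection of $v$ onto the column space of $Y$. Condition on $(\epsilon,y,Y,w,v_\parallel)$, which determines $o$ and $c$. The rest of $v$ is uniform on a sphere of radius at most one in dimension $m-N$.

We compare the conditional law of $O$ with that of $W$ by the second moment method \citep{ingster}. If $v'$ is a conditionally independent copy of $v$, then (F2) and (F3) give
\[
\mathrm{KL}\le\log\E\exp\big(\|c\|^2v^\top v'\big)\le\|c\|^2\|v_\parallel\|^2+\frac{\|c\|^4}{2(m-N)} .
\]
Now $\E\|c\|^4\le3N^2\omega^4$ and $\E\|v_\parallel\|^4\le3N^2/m^2$. By Cauchy--Schwarz, the average KL is at most $3N^2(\omega^2+\omega^4)/m$. Replacing $O$ by pure noise thus costs at most $4N\omega(1+\omega)/\sqrt{n_x}$ in TV.

After this replacement, reveal the vector $\epsilon v$, which is independent of $(\epsilon,y,Y,w)$. The problem reduces to finding $\epsilon$ from $(y,\ \epsilon\gamma'y+w)$. Its Bayes error is $\E\,\Phi(-\gamma'\|y\|)$. Since $x\mapsto\Phi(-\gamma'\sqrt x)$ is convex, this is at least $\Phi(-\gamma'\sqrt N/\nu)$. Finally, let $r'\uparrow\min\{r,\Delta/4\}$, so that $\gamma'\to\gamma$. \qed

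\subsection{Proof of Theorem~\ref{thm:quarter}}\label{app:quarter}

Let $m=\lfloor n_x/4\rfloor\ge n_x/7$ and $n=NT$. Use two state blocks $y,o\in\R^{2m}$, with $y_{t+1}=w$ and $o_{t+1}=Dy_t+w$. The informative data are $n$ independent pairs $(y,Dy+w)$ with $y\sim\mathcal N(0,I)$. The broadcast models have $D=\pm H$, where $H=\frac{\Delta_2}2I$. For a uniform unit vector $v\in\R^m$, define
\begin{gather*}
D_0=(r-\tfrac{\Delta_2}2)\diag(I_m,-I_m),\\
D_+=D_0+\Delta_2\diag(vv^\top,0),\qquad D_-=D_0-\Delta_2\diag(0,vv^\top).
\end{gather*}
The eigenvalues of $D_+-H$ belong to $\{r,\,r-\Delta_2,\,-r\}$. Since $r\ge\Delta/4$ means $\Delta_2\le2r$, this matrix has norm $r$. The matrix $D_++H$ has the eigenvalue $r+\Delta_2=\Delta-r$. So $D_+$ satisfies \eqref{eq:promise}, and symmetrically so does $D_-$. These matrices, and the companions constructed at the start of Appendix~\ref{app:lower}, have norm at most $r+\Delta_2/2\le1/2$. All of them occupy the same off-diagonal block of $A$, so $A^2=0$.

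We compare the mixture over $v$ of the laws under $D_+$ with the law under $D_0$. With $\rho$ as in (F3), Gaussian integration gives
\[
1+\chi^2=\E\big[(1-\Delta_2^2\rho^2)^2-\Delta_2^4\rho^2\big]^{-n/2}\le\E\big(1-\tfrac94\Delta_2^2\rho^2\big)^{-n/2}\le\E e^{2n\Delta_2^2\rho^2}.
\]
Here we used $\Delta_2\le1/2$, and $(1-x)^{-1/2}\le e^{3x/4}$ on $[0,9/16]$.

If $4n\Delta_2^2/m>1/2$, the claimed bound is negative and there is nothing to prove. Otherwise (F3) gives $\chi^2\le4n\Delta_2^2/m$, so $\mathrm{TV}\le\Delta_2\sqrt{n/m}$. The same holds for $D_-$. By the triangle inequality, the Bayes error is at least $\frac12-\Delta_2\sqrt{7n/n_x}$. \qed

\subsection{Proof of Theorem~\ref{thm:length}}\label{app:length}

We build a small system in which a coordinate $y$ drives a coordinate $o$ with coefficient $\pm\Delta/2$. After a short transient, the two are uncorrelated, and every chain of correlations between them passes through at least $d$ other coordinates. We then hide each of those coordinates along a random direction.

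\begin{lemma}\label{lem:measure}
For every $d\ge1$ and $\zeta>0$, there is a finitely supported signed measure $\ell$ on $[1,\infty)$, with total mass one and $\sum_\lambda|\ell(\lambda)|\le1+\zeta$, such that
\[
\int\lambda^k\,d\ell(\lambda)=\int(1-1/\lambda)^k\,d\ell(\lambda)=0\qquad\text{for }k=1,\dots,d.
\]
\end{lemma}

\begin{proof}
For large $L$, put mass $1$ at $1$, mass $p_h$ at $Lh$, and mass $q_h$ at $h+1$, for $h\in[d]$. The $2d$ conditions become
\[
\sum_hp_hh^k+L^{-k}\sum_hq_h(h+1)^k=-L^{-k},\qquad\sum_hp_h\Big(1-\frac1{Lh}\Big)^k+\sum_hq_h\Big(\frac h{h+1}\Big)^k=0 .
\]
As $L\to\infty$, the coefficient matrix tends to a block triangular matrix whose diagonal blocks are invertible matrices of Vandermonde type. The right side tends to zero. So a solution exists for large $L$, and it tends to zero. Dividing by the total mass proves the lemma.
\end{proof}

\paragraph{Step 1: the core system.}
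Let $\pi=\ell^{\otimes d}$, let $\Lambda$ be its support, and let $\|\pi\|_1=\sum_{\lambda\in\Lambda}|\pi(\lambda)|$. Define $a,b\in\R^\Lambda$ by
\[
a_\lambda=\sqrt{|\pi(\lambda)|/\|\pi\|_1},\qquad b_\lambda=\pi(\lambda)/a_\lambda .
\]
Then $\|a\|=1$, $a^\top b=1$, $\|b\|=\|\pi\|_1$ and $\|b-a\|^2=\|\pi\|_1^2-1$. Choose $\zeta$ so that $\|b-a\|\le\theta$.

For $\lambda=(\lambda_1,\dots,\lambda_d)\in\Lambda$, put $\lambda_0=1$ and $f_i(\lambda)=\sqrt{(\lambda_i-1)/\lambda_{i-1}}$. Let $F_i=\diag(f_i(\lambda))_{\lambda\in\Lambda}$. The core system has layers $g^0,\dots,g^d\in\R^\Lambda$ and a scalar $o$:
\[
g^0_{t+1}=w,\qquad g^i_{t+1}=F_ig^{i-1}_t+w\quad(1\le i\le d),\qquad o_{t+1}=\epsilon\tfrac\Delta2\,b^\top g^d_t+w .
\]
Its initial state and noises are standard Gaussian. Set $y=a^\top g^d$.

Assign $g^i_t$ to \emph{wave} $t-i$, and $o_t$ to wave $t-d-1$. Different waves are independent, and waves with negative index involve only times $t\le d$. Because $1+f_i^2\lambda_{i-1}=\lambda_i$, the covariance between layers $i\le i'$ in any other wave is
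\[
C_{i,i'}=C_{i',i}=\diag\big(\lambda_if_{i+1}\cdots f_{i'}\big)_{\lambda\in\Lambda}.
\]

\paragraph{Step 2: no short chain of correlations joins $y$ to $o$.}
We claim that
\begin{equation}\label{eq:walk}
b^\top C_{d,i_1}C_{i_1,i_2}\cdots C_{i_k,d}\,a=0\qquad\text{for all }0\le k\le d-1\text{ and }i_1,\dots,i_k\in\{0,\dots,d\}.
\end{equation}
For $k=0$, the product means $C_{d,d}$. Consider the closed walk $d,i_1,\dots,i_k,d$, which has at most $d$ steps. Let $p_i$ be the number of steps whose lower endpoint is $i$. Let $2c_i$ be the number of steps with one endpoint below $i$ and the other at least $i$, and put $c_{d+1}=0$. The left side of \eqref{eq:walk} equals
\[
\prod_{i=1}^d\int\lambda^{\,p_i-c_{i+1}}(\lambda-1)^{c_i}\,d\ell(\lambda).
\]
Suppose first that the lowest layer visited is $i\ge1$. Then $c_i=0$ and $p_i\ge\max\{1,2c_{i+1}\}$. The $i$th integrand is a power of $\lambda$ with exponent in $[d]$, so its integral vanishes.

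Suppose instead that the walk visits layer $0$. At most $d-2$ intermediate indices remain, so the walk misses some $i\in\{1,\dots,d-1\}$. For this $i$, we have $p_i=0$ and $c_i=c_{i+1}\in[d]$. The $i$th integrand is $(1-1/\lambda)^{c_i}$, and its integral vanishes. This proves \eqref{eq:walk}.

We now change basis within each layer. Let $\mathcal K_0$ be the span of $a$, placed in layer $d$. Let $\mathcal K_k$ be the span of $\mathcal K_{k-1}$ and all vectors $C_{i_1,i_2}\cdots C_{i_k,d}\,a$, each placed in layer $i_1$. Every $\mathcal K_k$ is the direct sum of its intersections with the layers. So the layers have orthonormal bases adapted to $\mathcal K_0\subset\dots\subset\mathcal K_{d-1}$. Using these bases preserves the isotropy of the noise and the initial state.

A coordinate has \emph{level} $k\le d-1$ if its basis vector first appears in $\mathcal K_k$, and level $d$ if that vector is orthogonal to $\mathcal K_{d-1}$. Give $o$ level $d+1$. The only coordinate of level $0$ is $y$. The covariances map $\mathcal K_k$ into $\mathcal K_{k+1}$, and \eqref{eq:walk} handles the coordinate $o$. We obtain the following property.
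\begin{itemize}
\item[(P)] Two core variables whose levels differ by at least two are uncorrelated, unless both belong to times $t\le d$.
\end{itemize}

\paragraph{Step 3: the embedding.}
Let $J$ be the number of core coordinates other than $y$ and $o$. We call them \emph{hidden}. Put $m=\lfloor(n_x-2)/J\rfloor$ and draw independent uniform unit vectors $\xi_1,\dots,\xi_J\in\R^m$. The block diagonal matrix $\Xi=\diag(1,1,\xi_1,\dots,\xi_J)$, whose first two entries correspond to $y$ and $o$, is an isometry. Define
\[
A_\epsilon=\Xi A^{\mathrm{core}}_\epsilon\Xi^\top,\qquad\widehat A_\epsilon=\epsilon\tfrac\Delta2\,e_oe_y^\top,\qquad\Delta_0=\tfrac2\theta\max_i\|F_i\| .
\]
For $\Delta\ge\Delta_0$,
\[
\|A_\epsilon-\widehat A_\epsilon\|\le\max_i\|F_i\|+\tfrac\Delta2\|b-a\|\le\theta\Delta,\qquad\|A_+-A_-\|=\Delta\|b\|\ge\Delta .
\]
Thus Assumption~\ref{as:warm} holds. Also $\|A_\epsilon\|\le\Delta$ and $A_\epsilon^{d+2}=0$.

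Longer rollouts can only help, so take $T=\lfloor n_x^{1-\eta}\rfloor$ and put $n=N(T+1)$. We fix $N$ and let $n_x\to\infty$. Constants $C$ below depend only on $(\theta,\eta,\Delta)$. Since $\eta(d+1)>1$,
\begin{equation}\label{eq:regime}
n\to\infty,\qquad n/m\to0,\qquad n(n/m)^d\to0 .
\end{equation}

Let $s=(y,o,s_1,\dots,s_J)$ collect the core variables at all times and in all rollouts, so that each block lies in $\R^n$. Let $\Sigma$ be the covariance of $s$ when $\epsilon=+1$. The map from a core trajectory to its initial state and noises is the identity minus a nilpotent matrix of bounded norm and bounded index. Hence $\|\Sigma\|,\|\Sigma^{-1}\|\le C$.

The system observes $y$, $o$ and the $m\times n$ matrices
\[
X_\alpha=\xi_\alpha s_\alpha^\top+(I-\xi_\alpha\xi_\alpha^\top)G_\alpha,\qquad\alpha\in[J],
\]
where the $G_\alpha$ are independent standard Gaussian matrices. Changing $\epsilon$ has the same effect on the law of the data as replacing $o$ by $-o$. In particular, the law of $X=(X_\alpha)_\alpha$ does not depend on $\epsilon$.

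Let $\Gamma_\alpha=X_\alpha^\top X_\alpha/m$. The matrix $m\Gamma_\alpha$ is $s_\alpha s_\alpha^\top$ plus a Wishart matrix with $m-1$ degrees of freedom. By (F1), with probability tending to one,
\begin{equation}\label{eq:good}
\max_\alpha\|\Gamma_\alpha-I\|\le C\sqrt{n/m}.
\end{equation}
Fix any $X$ that satisfies \eqref{eq:good}. All estimates below are uniform over such $X$.

\paragraph{Step 4: given $X$, the core is almost Gaussian.}
We replace the spherical prior by a Gaussian one with a matched Lagrange multiplier, an idea that goes back to the spherical model of \citet{bk}. Take $\epsilon=+1$. Given the $\xi_\alpha$, the density of $(y,o,X)$ is proportional to
\[
\exp\Big(-\tfrac12s^\top\Sigma^{-1}s+\tfrac12\sum_\alpha\|s_\alpha\|^2-\tfrac12\sum_\alpha\|X_\alpha\|_F^2\Big),\qquad s_\alpha=X_\alpha^\top\xi_\alpha,
\]
with a normalizing constant that does not depend on the $\xi_\alpha$. The first $n$ coordinates of a uniform unit vector in $\R^m$ have density proportional to $(1-\|u\|^2)_+^{(m-n-2)/2}$. Therefore the conditional density of $s$ given $X$ is proportional to
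\begin{equation}\label{eq:post}
\exp\Big(-\tfrac12s^\top\Sigma^{-1}s+\sum_\alpha\big[\tfrac12\|s_\alpha\|^2+h(q_\alpha)\big]\Big),\qquad q_\alpha=s_\alpha^\top\Gamma_\alpha^{-1}s_\alpha .
\end{equation}
Here $h(q)=\frac{m-n-2}2\log(1-q/m)$ for $q<m$, and $h(q)=-\infty$ otherwise.

For $\bar q$ in the cube $[0,2\|\Sigma\|n]^J$, replace each $h(q_\alpha)$ by its tangent at $\bar q_\alpha$. This turns \eqref{eq:post} into the Gaussian law $\mathcal G_{\bar q}=\mathcal N(0,(\Sigma^{-1}+U)^{-1})$. The matrix $U$ is block diagonal, with zero blocks for $y$ and $o$, and with blocks
\[
U_\alpha=\frac{m-n-2}{m-\bar q_\alpha}\,\Gamma_\alpha^{-1}-I
\]
for the hidden coordinates. By \eqref{eq:good}, $\|U\|\le C\sqrt{n/m}$. So for large $n_x$ the law $\mathcal G_{\bar q}$ is well defined, and the continuous map $\bar q\mapsto(\E_{\mathcal G_{\bar q}}q_\alpha)_\alpha$ sends the cube into itself. Brouwer's theorem gives a fixed point $\bar q$. Let $\mathcal G$ be the corresponding law. Under $\mathcal G$, each $q_\alpha$ has mean $\bar q_\alpha$ and variance at most $Cn$.

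The density of \eqref{eq:post} with respect to $\mathcal G$ is $e^{-R}/\E_{\mathcal G}e^{-R}$, where $R$ is the sum of the gaps between the tangents and $h$. By concavity, $R\ge0$. We claim that, for large $n_x$,
\[
1-e^{-R}\le\frac1m\sum_\alpha(q_\alpha-\bar q_\alpha)^2 .
\]
If all $q_\alpha\le m/2$, this follows from $|h''|\le2/m$ on $[0,m/2]$. Otherwise the right side exceeds one. Since the density is at least $e^{-R}$, the TV distance between \eqref{eq:post} and $\mathcal G$ is at most $\E_{\mathcal G}(1-e^{-R})\le Cn/m\to0$.

\paragraph{Step 5: only the transients reveal the sign.}
The covariance of $\mathcal G$ is
\[
\Psi=(\Sigma^{-1}+U)^{-1}=\sum_{k\ge0}(-1)^k\,\Sigma(U\Sigma)^k .
\]
We bound its $n\times n$ block $\Psi_{oy}$. Obtain $\Sigma^\circ$ from $\Sigma$ by setting to zero the principal submatrix of times $t\le d$. Then $\Sigma-\Sigma^\circ$ has rank at most $N(d+1)(J+2)$.

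By (P), multiplication by $\Sigma^\circ$ changes the level by at most one, and $U$ preserves levels. The levels of $o$ and $y$ differ by $d+1$, so the $(o,y)$ block of $\Sigma^\circ(U\Sigma^\circ)^k$ vanishes for $k\le d-1$. Moreover, $\Sigma(U\Sigma)^k-\Sigma^\circ(U\Sigma^\circ)^k$ has rank at most $(k+1)\operatorname{rank}(\Sigma-\Sigma^\circ)$. The terms with $k\le d-1$ thus contribute to $\Psi_{oy}$ a matrix of rank at most $CN$ and spectral norm at most $C$. The other terms have total spectral norm at most $C(n/m)^{d/2}$. By \eqref{eq:regime}, for large $n_x$,
\[
\|\Psi_{oy}\|_F^2\le CN+Cn(n/m)^d\le2CN .
\]

Let $\Psi_+$ and $\Psi_-$ be the covariances of $(y,o)$ and $(y,-o)$ under $\mathcal G$. Their inverses have norm at most $C$, and $\|\Psi_+-\Psi_-\|_F^2=8\|\Psi_{oy}\|_F^2$. Bounding KL by its symmetrized version gives
\[
\mathrm{KL}\big(\mathcal N(0,\Psi_+)\,\|\,\mathcal N(0,\Psi_-)\big)\le\tfrac12\tr\big[(\Psi_-^{-1}-\Psi_+^{-1})(\Psi_+-\Psi_-)\big]\le C'N,
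\]
where $C'$ depends only on $(\theta,\eta,\Delta)$. By (F2) and Step 4, the Bayes error given $X$ is at least $\frac14e^{-C'N}-o(1)$ on the event \eqref{eq:good}. That event has probability tending to one. Hence, for large $n_x$,
\[
\Err(\theta\Delta,\Delta)\ge\tfrac18e^{-C'N}\ge c^N,\qquad c=e^{-C'}/8 .
\]
This completes the proof. \qed

\end{document}
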